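# Terminating Counterexample Search for Thin Higher-Order Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a search for pure inputs that drive a call-by-value PCF program to a given error can stop. A relatively complete search finds such inputs if they exist, but may run forever if they do not. We strengthen relative completeness to a decision procedure for *thin* programs. These are recursion-free programs in which no callback captures a higher-order unknown function, and a callback calls each of its higher-order parameters at most once per path. Their unknowns may have any order, and their data may be infinite. One query to a complete quantifier-free first-order solver either yields a counterexample or shows that none exists.

Over finite data, the same method decides all programs, including recursive ones, whose unknowns have order at most three. We also prove limits. Over the natural numbers with equality alone, the problem is undecidable for recursion-free programs with unknowns of order two. Over the booleans, Loader's theorem makes it undecidable at order four.

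## 1. Introduction

Symbolic execution of a first-order program without loops or recursion gives a definite answer. There are finitely many paths, and a solver settles each of them. Higher-order inputs remove this guarantee. An unknown function may call its arguments any number of times, and may pass them further functions that do the same. Even a short program then has infinitely many interactions to explore.

Nguyễn and Van Horn [11] formulated soundness and relative completeness for this setting: if some values for the unknowns trigger an error at a given location, then a search with a complete first-order solver should produce such values. You, Findler and Dimoulas [19] proved a guarantee of this kind using a richer family of inputs. Neither result says when an unsuccessful search may be abandoned. Methods based on game semantics stop at a bound chosen by the user [7, 8]. The decision procedures we know for pure higher-order inputs to PCF programs require finite data and low orders [12, 14].

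In this paper, we compute a stopping point for a class of programs with unknowns of every order and arbitrary data. The main observation concerns an unknown that is applied to $k$ arguments. A fragment of its code matters only through its $k$ outcomes, and up to a renaming of numbers there are finitely many such vectors. For thin programs, the number of outcomes to track stays at $k$ however deeply calls are nested. Finding a counterexample then resembles proof search in a finite propositional system, and the depth of the search can be bounded.

**Contributions.**

1. We prove that a thin program with a counterexample has one whose depth is bounded in terms of the types of the unknowns and the number of calls to them (Theorem 3). The bound is independent of the primitive operations.
2. We build the bound into a search that is sound and relatively complete for all programs (Theorems 1 and 2). Guarantees of this kind are known. We prove them for our search because the rules printed in [11] miss some counterexamples (§2).
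3. We decide the problem over finite data for arbitrary programs with unknowns of order at most three (Theorem 4).
4. We prove matching undecidability results (Theorem 5).

The table gives the resulting thresholds for the order of the unknowns. Decidability over $\mathbb N$ is relative to the solver, and undecidability needs only equality.

| Data | Programs | Decidable | Undecidable |
|---|---|---|---|
| $\mathbb N$ | thin | every order | |
| $\mathbb N$ | recursion-free, no unknown of order $\ge2$ inside a callback | order $\le3$ | order 4 |
| $\mathbb N$ | recursion-free | order $\le1$ | order 2 |
| $\{0,1\}$ | all | order $\le3$ | order 4 |

**Outline.** We begin with two examples (§2). We then define the search and state the main theorems (§3), extend them (§4), and give their limits (§5). We discuss earlier work in §6 and conclude in §7. All proofs are in the appendices.

## 2. Worked examples

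We write `error` for the error we want to reach. The expression `assume e` fails with a different error when `e` is 0. In the first program, `F` is an unknown of type `(nat → nat) → nat`.

```
assume (F (fun x → 0)     = 0);
assume (F (fun x → x = 0) = 1);
assume (F (fun x → x = 1) = 1);
error
```

One counterexample is `F = fun f → if f 0 then 1 else f 1`. No counterexample inspects `f` at only one point, since at every point the first argument agrees with one of the other two. The rules *AppOpq2* and *AppHavoc* of [11] commit `F` either to a constant or to a function of a single value of `f`. With the rules as printed, the completeness theorem of that paper therefore fails on this program. You et al. [19] allow inputs that call their arguments repeatedly, and so do we.

Calls may also have to be nested. In the second program, `F` has order three.

```
let p i = fun (j, g) →
  if j = i then i
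  else (assume (j > i); assume (g () = i); i)
in
assume (F (p 1) = 1); assume (F (p 2) = 2); assume (F (p 3) = 3);
error
```

Because `F` is pure, the same code must serve all three calls. We can build that code from the inside out, recording its outcomes when its parameter `a` is `p 1`, `p 2` and `p 3`. A failed assumption is recorded as $\bot$.

| Code | Outcomes |
|---|---|
| `1` | $(1,1,1)$ |
| `a (2, fun () → 1)` | $(1,2,\bot)$ |
| `a (3, fun () → a (2, fun () → 1))` | $(1,2,3)$ |

The last line is the body of a counterexample. Each line uses the previous one only through its vector of outcomes. Moreover, code that produces $(1,2,\bot)$ can produce $(7,4,\bot)$ by relabelling its results. Only the *pattern* of equalities and failures matters. There are finitely many patterns, so further nesting eventually yields nothing new.

At higher orders two difficulties arise. First, `a` can pass functions to the code we supply, so the set of variables in scope grows. We summarize each such variable by a finite set of rules about patterns. Second, `a` might call our code twice with different functions, doubling the length of the vectors at each level. Thinness excludes this.

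## 3. Formal model

### 3.1 Syntax

The type $\mathsf{nat}$ ranges over a set $D$, which is either $\mathbb N$ or a finite initial segment containing 0 and 1.

$$
\begin{aligned}
T &::= \mathsf{nat}\mid (T_1,\dots,T_n)\to T\qquad(n\ge0)\\
e &::= x\mid c\mid op(\vec e)\mid \mathsf{if}\ e\ e\ e\mid \lambda\vec x.e\mid \mathsf{fix}\,f.\lambda\vec x.e\mid e(\vec e)\mid\Omega\mid\mathsf{err}^{\ell}
\end{aligned}
$$

Here $c\in D$, the term $\Omega$ diverges, and $\ell$ is a label. The operations are total and include an equality test with result 1 or 0. A partial primitive such as division is a test followed by a labelled error. Multiple arguments are a convenience that currying removes, so this is essentially the language of [11].

We use $\mathsf{let}$ and sequencing as the usual abbreviations. The *order* of $\mathsf{nat}$ is 0. The order of $(\vec T)\to T$ is the maximum of 1, the numbers $1+\mathrm{ord}\,T_i$, and $\mathrm{ord}\,T$.

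A *program* $E$ is a well-typed expression of type $\mathsf{nat}$. Its free variables are its *unknowns*. Fix a target label $L$, which may occur at several places. An *instantiation* assigns to each unknown a closed value in which $L$ does not occur. It is a *counterexample* if the resulting program evaluates to $\mathsf{err}^L$.

### 3.2 Semantics

Evaluation is call-by-value and left to right. A conditional takes its first branch on a nonzero number, and an error aborts the program.

We reason in the standard continuous model. The set $[\![\mathsf{nat}]\!]=D$ is discretely ordered, and $[\![(\vec T)\to T]\!]$ consists of the continuous functions from $\prod_i[\![T_i]\!]$ to $([\![T]\!]+\{\mathsf{err}\})_\bot$. The term $\mathsf{err}^L$ denotes $\mathsf{err}$, while $\Omega$ and all other errors denote $\bot$.

An expression of type $\mathsf{nat}$ thus has an *outcome* in the flat domain $O=D\cup\{\mathsf{err},\bot\}$, where every element other than $\bot$ is maximal. For $K:D\to O$, let $o\triangleright K$ be $K(o)$ if $o\in D$, and $o$ otherwise.

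The *unfolding* $e^{[d]}$ replaces each $\mathsf{fix}\,f.\lambda\vec x.e'$, innermost first, by $v_d$, where $v_0=\lambda\vec x.\Omega$ and $v_{j+1}=(\lambda\vec x.e')[v_j/f]$. We use two standard facts [13, 18].

- **Adequacy.** A closed program denotes $c\in D$ exactly when it evaluates to $c$. It denotes $\mathsf{err}$ exactly when it evaluates to $\mathsf{err}^L$.
- **Unfolding.** The denotations $[\![e^{[d]}]\!]$ form an increasing chain with supremum $[\![e]\!]$.

### 3.3 Flat types

A function type is *flat* if its result is $\mathsf{nat}$ and each argument type is $\mathsf{nat}$ or flat. Listing numerical arguments first, we write such a type as $(\mathsf{nat}^p;\sigma_1,\dots,\sigma_q)\to\mathsf{nat}$. A curried function can be represented by one flat function for each stage of its application.

**Lemma 1 (Flattening).** *For each type $T$ there is a list $T^\flat$ of types, each flat or $\mathsf{nat}$ and of order at most $\mathrm{ord}\,T$. There are also translations ${\downarrow}$ from values of type $T$ to lists of values of types $T^\flat$, and ${\uparrow}$ in the other direction. They add no recursion or labels, and $[\![{\uparrow}{\downarrow}v]\!]=[\![v]\!]$.*

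The translations are defined in Appendix A. Let $E^\flat$ be $E$ with each unknown of non-flat function type replaced by ${\uparrow}$ of a list of fresh unknowns. By adequacy, ${\downarrow}$ and ${\uparrow}$ carry counterexamples for $E$ to counterexamples for $E^\flat$ and back.

### 3.4 Symbolic execution

Let $e$ be recursion-free, with free variables of flat type or of type $\mathsf{nat}$. We count *first-order terms* $t$ as values. They are built from numerals, numerical variables, operations and, in §3.5, symbols for unknown total functions on $D$. With $\mathcal E$ ranging over evaluation contexts, the *tree* of $e$ is defined as follows.

$$
\begin{aligned}
\mathrm{tr}(v)&=v\\
\mathrm{tr}(\mathcal E[\Omega])&=\Omega\\
\mathrm{tr}(\mathcal E[\mathsf{err}^\ell])&=\mathsf{err}^\ell\\
\mathrm{tr}(\mathcal E[(\lambda\vec x.e)(\vec v)])&=\mathrm{tr}(\mathcal E[e[\vec v/\vec x]])\\
\mathrm{tr}(\mathcal E[\mathsf{if}\ t\ e_1\ e_2])&=\mathsf{if}\ t\ \ \mathrm{tr}(\mathcal E[e_1])\ \ \mathrm{tr}(\mathcal E[e_2])\\
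\mathrm{tr}(\mathcal E[x(\vec t;\vec v)])&=\mathsf{let}\ r=x(\vec t;\vec\Lambda)\ \mathsf{in}\ \mathrm{tr}(\mathcal E[r])
\end{aligned}
$$

In the last clause, $\Lambda_j=\lambda(\vec z;\vec y).\,\mathrm{tr}(v_j(\vec z;\vec y))$, and $r,\vec z,\vec y$ are fresh. The $\Lambda_j$ are the *callbacks* of the call. A *path* runs from the root of a tree to a leaf without entering any callback.

**Lemma 2 (Trees).** *The computation of $\mathrm{tr}(e)$ terminates, and $[\![\mathrm{tr}(e)]\!]=[\![e]\!]$.*

### 3.5 Constructing counterexamples

A *template* describes an unknown function whose decisions are made by unknown first-order functions. Let $\vec z$ be numerical variables and let $\Gamma=x_1,\dots,x_n$ be flat variables. Define

$$
\begin{aligned}
U_0(\vec z;\Gamma)&=g(\vec z),\\
U_{d+1}(\vec z;\Gamma)&=\mathsf{if}\ g_1(\vec z)\ C_1\ (\cdots(\mathsf{if}\ g_n(\vec z)\ C_n\ g_0(\vec z))),\\
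C_i&=\mathsf{let}\ r=x_i(\vec h(\vec z);\vec\Lambda)\ \mathsf{in}\ U_d(\vec z,r;\Gamma),\\
\Lambda_j&=\lambda(\vec z\,';\vec y).\,U_d(\vec z,\vec z\,';\Gamma,\vec y).
\end{aligned}
$$

All function symbols are fresh at each use of these equations. The type of $x_i$ determines the lengths of $\vec h$ and $\vec\Lambda$ and the parameters of each $\Lambda_j$.

Let $E_d$ be $(E^\flat)^{[d]}$ with each function unknown replaced by its own template $\lambda(\vec z;\vec y).U_d(\vec z;\vec y)$. The tree of $E_d$ contains only conditionals and leaves. Take the disjunction of the conditions of its paths to $\mathsf{err}^L$.

We remove the unknown function symbols from this formula by Ackermann's reduction [1]. Each application of such a symbol becomes a variable, and constraints state that equal arguments to the same symbol give equal results. Call the resulting quantifier-free formula $\varphi_d$.

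A model of $\varphi_d$ gives a value for each numerical unknown and a finite table for each symbol. We program the tables with equality tests, using 0 as the default, insert them in the templates, and apply ${\uparrow}$ where needed. This is the instantiation *read from* the model.

The search submits $\varphi_0,\varphi_1,\dots$ to a solver. The solver is *complete* if, for every quantifier-free formula over $D$ and its operations, it returns a model or correctly reports that there is none.

### 3.6 Soundness, completeness and termination

The first two theorems hold for all programs. Theorem 1 says that the search reports only real errors.

**Theorem 1 (Soundness).** *The instantiation read from any model of any $\varphi_d$ is a counterexample for $E$.*

Theorem 2 says that the search, given a complete solver, finds a counterexample whenever one exists.

**Theorem 2 (Relative completeness).** *If $E$ has a counterexample, then $\varphi_d$ is satisfiable for all sufficiently large $d$.*

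**Thin programs.** Call a function variable *light* if it has order 1, and *heavy* if it has order at least 2. A program $E$ is *thin* if it is recursion-free and every callback in $\mathrm{tr}(E^\flat)$, at any depth of nesting, satisfies two conditions.

- **(T1)** No heavy variable is free in the callback.
- **(T2)** Each heavy parameter of the callback is called at most once on each path of its body.

Thinness is decidable by Lemma 2. It places no restriction on light variables, or on how often an unknown is called outside callbacks. Both programs of §2 are thin. For a heavy parameter $G$, the callback $\lambda G.\,G(\lambda z.\,z+1)$ is allowed, while $\lambda G.\,G(\lambda z.\,G(\lambda z'.\,z))$ is not.

If all unknowns have order at most 3, then callbacks have no heavy parameters. A recursion-free program is then thin exactly when no heavy unknown occurs in a callback. If all unknowns have order at most 1, there are no callbacks at all.

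Our main theorem tells the search where to stop.

**Theorem 3 (Termination).** *Let $E$ be thin, and let $k\ge1$ bound the number of calls to heavy unknowns on each path of $\mathrm{tr}(E^\flat)$. There is a number $B$, computable from $k$ and the types of the unknowns alone, such that*

$$E\text{ has a counterexample}\iff\varphi_B\text{ is satisfiable}.$$

*If all unknowns have order at most 3, one can take $B=(k+2)^k$. In particular, one query to a complete solver decides whether a thin program has a counterexample, and produces one if it does.*

The assumption on the solver is necessary, because a thin program with numerical unknowns can test any quantifier-free formula before raising $\mathsf{err}^L$. Our general bound $B$ is a tower of exponentials whose height is linear in the order. We have not implemented the procedure and make no claim about its efficiency.

## 4. Extensions

### 4.1 Finite data

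Over finite data and up to order three, neither recursion nor captured unknowns prevent termination.

**Theorem 4.** *Suppose $D$ is finite. For every program $E$ whose unknowns have order at most 3, one can compute $d$ such that $E$ has a counterexample exactly when $\varphi_d$ is satisfiable. The existence of a counterexample is therefore decidable for these programs.*

The types used inside $E$ may have any order.

### 4.2 Recursion

Over $\mathbb N$ with the usual arithmetic, reachability in recursive programs is undecidable even without unknowns. The depth bound can still eliminate higher-order unknowns in favour of first-order ones.

**Corollary 1.** *Suppose every unfolding of $E$ is thin with the same bound $k$. If $E$ has a counterexample, then it has one obtained by inserting finite tables in the templates of depth $B$.*

### 4.3 Modules

A common query applies an unknown client to the functions exported by a module. The client can be removed, which lowers the order of the unknowns by two.

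**Proposition 1.** *Let $f_1,\dots,f_q$ be closed values of flat types, and let $X$ be an unknown. The program $X(f_1,\dots,f_q)$ has a counterexample exactly when some program $f_j(\vec Y)$, with fresh unknowns $\vec Y$, has one.*

Lemma 1 reduces an export of any function type to this case. Over finite data, Theorem 4 then decides whether a client can trigger a given error in a module whose exports have order at most 4. Over $\mathbb N$, Theorem 3 applies whenever the programs $f_j(\vec Y)$ are thin.

## 5. Limits

A callback that calls a heavy unknown again can express a condition on every element of an unknown finite set. In the following program, `F` has type `(nat → nat) → nat`, and `right`, `up` and `tile` are unknowns of type `nat → nat`.

```
let mark y  = assume (F (fun x → x = y) = 1) in
let check x = mark (right x); mark (up x); assume (ok x); 0 in
mark 0; assume (F check = 0); error
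```

Given a finite set of numbered Wang tiles, `ok x` makes three tests:

- `right (up x) = up (right x)`;
- `tile x` and `tile (right x)` are tiles that match horizontally;
- `tile x` and `tile (up x)` are tiles that match vertically.

The call `F check` inspects finitely many points, and it must inspect every marked point. A counterexample therefore contains a periodic tiling.

**Theorem 5 (Undecidability).** *With equality as the only operation, the existence of a counterexample is undecidable for each of the following classes of recursion-free programs.*

1. *$D=\mathbb N$, with one unknown of type $(\mathsf{nat}\to\mathsf{nat})\to\mathsf{nat}$ and three of type $\mathsf{nat}\to\mathsf{nat}$.*
2. *$D=\mathbb N$, with a single unknown, of order 4, that occurs in no callback.*
3. *$D=\{0,1\}$, with a single unknown, of order 4.*

A complete solver exists in each case. The programs in part 1 satisfy (T2), so (T1) cannot be dropped from Theorem 3. We do not settle whether (T2) alone can be dropped.

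## 6. Related work

**Higher-order counterexamples.** The problem, and the aim of reducing it to first-order constraints, come from Nguyễn and Van Horn [11] and were developed further with Tobin-Hochstadt [10]. Voirol, Kneuss and Kuncak [17] find counterexamples for higher-order programs through a sequence of quantifier-free formulas. You, Findler and Dimoulas [19] prove completeness for concolic testing with canonical inputs, which our templates resemble. Theorems 1 and 2 are versions of these guarantees. What we add is a computable depth at which a failed search proves that no counterexample exists.

**Game semantics.** Lin and Tzevelekos [8] give a sound and complete symbolic semantics for libraries with stateful clients. Koutavas, Lin and Tzevelekos [7] treat equivalence under pure call-by-value contexts. Both lead to bounded checkers. The plans in our appendix are a variant of the canonical forms of Honda and Yoshida [6]. The function $\mathrm{tr}$ is a form of type-directed partial evaluation [2, 4], and its termination proof uses Tait's method.

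**Finitary PCF.** In call-by-name finitary PCF, definability is decidable at order two by Sieber's characterization [14], and undecidable at order three by Loader's theorem [9]. Ong and Tzevelekos [12] study the corresponding reachability problems. Theorems 4 and 5(3) place the call-by-value threshold one order higher. Theorem 5(3) is only a translation of Loader's result. Theorem 5(1) has a different cause, which needs infinite data.

**Type inhabitation.** Solving a vector of goals with one term is familiar from intersection types [16]. Dudenhefner and Rehof [3] obtain decidability by bounding a dimension, which plays a role like that of our $k$. Bounding proof depth by the growth of the set of assumptions is standard for intuitionistic propositional logic [15]. We adapt these ideas to code that can inspect infinite data and call functions that may fail.

## 7. Conclusion

For thin programs, counterexample search becomes a decision procedure relative to a first-order solver, at every order. For general recursion-free programs over the natural numbers, no such procedure exists once unknowns have order two. The best possible depth bound, and the necessity of (T2), remain to be determined.

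## Appendix A. Soundness and completeness

**Proof of Lemma 1.** At $\mathsf{nat}$ the list is $\mathsf{nat}$ and both translations are the identity. On lists of types we work componentwise. Let $T=(\vec A)\to R$.

If $R=\mathsf{nat}$, then $T^\flat$ is the single type $(\vec A^\flat)\to\mathsf{nat}$, with ${\downarrow}f=\lambda\vec x.f({\uparrow}\vec x)$ and ${\uparrow}f_0=\lambda\vec a.f_0({\downarrow}\vec a)$.

Otherwise $R^\flat$ is a list of types $(\vec C_j)\to\mathsf{nat}$ for $1\le j\le m$. Let $T^\flat$ consist of $(\vec A^\flat)\to\mathsf{nat}$ and the types $(\vec A^\flat,\vec C_j)\to\mathsf{nat}$, and put

$$
\begin{aligned}
({\downarrow}f)_0&=\lambda\vec x.\ f({\uparrow}\vec x);\,0,\\
({\downarrow}f)_j&=\lambda(\vec x,\vec y).\ \mathsf{let}\ g=f({\uparrow}\vec x)\ \mathsf{in}\ ({\downarrow}g)_j(\vec y),\\
{\uparrow}(f_0,\dots,f_m)&=\lambda\vec a.\ f_0({\downarrow}\vec a);\ {\uparrow}\big(\lambda\vec y.f_j({\downarrow}\vec a,\vec y)\big)_{1\le j\le m}.
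\end{aligned}
$$

Here the components of ${\downarrow}g$ are numbered from 1. The bound on orders follows by induction on $T$.

For the equation, induction gives ${\uparrow}{\downarrow}\vec a=\vec a$ in the model, which settles the case $R=\mathsf{nat}$. In the other case, if $f(\vec a)$ is $\bot$ or $\mathsf{err}$, then so is the call to $({\downarrow}f)_0$. If $f(\vec a)$ is a value $g$, then $({\uparrow}{\downarrow}f)(\vec a)={\uparrow}{\downarrow}g=g$. ∎

**Proof of Lemma 2.** Define goodness by induction on types. First-order terms are good. A function value $v$ is good if $v(\vec w)$ is good for all good values $\vec w$. An expression is good if the computation of its tree terminates and the values that end its paths are good.

The tree of $\mathcal E[e]$ is obtained from that of $e$ by replacing each value $v$ that ends a path with $\mathrm{tr}(\mathcal E[v])$. Hence $\mathcal E[e]$ is good whenever $e$ is good and $\mathcal E[v]$ is good for all good $v$.

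Flat variables are good, by induction on their types. Indeed, in a call $x(\vec t;\vec v)$ with good arguments, the fresh parameters $\vec y$ have smaller types, so each $v_j(\vec z;\vec y)$ is good.

Structural induction now shows that substituting good values in a recursion-free expression gives a good expression. Abstractions use the clause for $\beta$-reduction. Applications, operations and conditionals use the observation about contexts. The identity substitution then gives termination.

Finally, each clause preserves denotations. This follows from the $\beta$-law for values, the $\eta$-law for function values, and the equation $\mathcal E[e]=(\mathsf{let}\ r=e\ \mathsf{in}\ \mathcal E[r])$. ∎

**Proof of Theorem 1.** Interpret the symbols and numerical unknowns as the model prescribes. The condition of some path to $\mathsf{err}^L$ holds, so $E_d$ denotes $\mathsf{err}$ by Lemma 2. Programming the tables does not change this denotation. Restoring the recursion can only increase it, and $\mathsf{err}$ is maximal. Adequacy completes the proof. ∎

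**Plans.** A *plan* over a list $\Gamma$ of flat variables is a tree of the form

$$P::=c\ \mid\ \mathsf{let}\ r=x\big(\vec c;\ \lambda(\vec z;\vec y).P^1_{\vec z},\dots,\lambda(\vec z;\vec y).P^q_{\vec z}\big)\ \mathsf{in}\ P_r ,$$

where $x\in\Gamma$. There is a separate plan $P_r$ over $\Gamma$ for every $r\in D$. There is also a separate plan $P^j_{\vec z}$ over $\Gamma,\vec y$ for every $j$ and every tuple of numbers $\vec z$. These families need not be computable.

A constant has depth 0. A call has depth one more than the supremum of the depths of its subplans. We consider only plans of finite depth. In an environment $\rho$, a constant denotes itself and a call denotes

$$\rho(x)(\vec c;\vec G)\triangleright\big(r\mapsto[\![P_r]\!]\rho\big),\qquad\text{where }G_j(\vec z;\vec b)=[\![P^j_{\vec z}]\!](\rho,\vec b).$$

A *plan instantiation of depth at most $d$* assigns a number to each numerical unknown of $E^\flat$. To each function unknown it assigns a function $\lambda(\vec z;\vec y).P_{\vec z}$, where each $P_{\vec z}$ is a plan over $\vec y$ of depth at most $d$.

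**Lemma 3.** *If $(E^\flat)^{[d]}$ denotes $\mathsf{err}$ under a plan instantiation of depth at most $d$, then $\varphi_d$ is satisfiable.*

*Proof.* We claim that for every family $P_{\vec z}$ of plans over $\Gamma$ of depth at most $d$, some interpretation of the symbols makes $U_d(\vec z;\Gamma)$ denote $P_{\vec z}$ for all $\vec z$.

For $d=0$, let $g(\vec z)$ be the constant $P_{\vec z}$. For $d+1$, let $g_i(\vec z)$ be 1 if $P_{\vec z}$ begins with a call to $x_i$, and 0 otherwise. Let $g_0$ supply the constants and $\vec h$ the numerical arguments. Apply the induction hypothesis to the families of subplans, using the plan 0 at those $\vec z$ for which $C_i$ is not selected. Distinct subtemplates have disjoint symbols, so these choices are compatible.

Thus $E_d$ denotes $\mathsf{err}$ under some interpretation. By Lemma 2, that interpretation satisfies the condition of a path to $\mathsf{err}^L$, and so gives a model of $\varphi_d$. ∎

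**Lemma 4.** *If $E$ has a counterexample, then for all sufficiently large $d$ the program $(E^\flat)^{[d]}$ denotes $\mathsf{err}$ under a plan instantiation of depth at most $d$.*

*Proof.* Take a counterexample for $E^\flat$. Since $O$ is flat, the denotation is still $\mathsf{err}$ after the program and the instantiating values are unfolded some finite number $n$ of times.

For each unfolded function value $v$, form the finite tree $\mathrm{tr}(v(\vec z;\vec y))$, in which $L$ does not occur. Replace every $\Omega$ and every error in it, including those inside callbacks, by 0. This can only increase the denotation. Now substitute all possible numbers for the numerical variables, evaluate the first-order terms, and resolve the conditionals. The result is a family of plans whose depth is at most the size of the tree.

By monotonicity, the conclusion holds whenever $d$ is at least $n$ and at least all these sizes. ∎

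**Proof of Theorem 2.** Combine Lemmas 4 and 3. ∎

## Appendix B. The depth bound

### B.1 Thin elements

We first express in the model that a function needs each argument at only one tuple of functions for each tuple of numbers. The definition is by induction on flat types.

An element $a$ of type $(\mathsf{nat}^p;\sigma_1,\dots,\sigma_q)\to\mathsf{nat}$ is *thin* if the following holds for all arguments $\vec c,\vec G$. For each $j\le q$ and each tuple $\vec z$ of numerical arguments of $\sigma_j$, one can choose a tuple $\vec b^{\,j,\vec z}$ of thin function arguments for $\sigma_j$ so that, for every $\vec G'$,

$$
\Big(\forall j,\vec z.\ \ G'_j(\vec z;\vec b^{\,j,\vec z})\sqsupseteq G_j(\vec z;\vec b^{\,j,\vec z})\Big)\ \Longrightarrow\ a(\vec c;\vec G')\sqsupseteq a(\vec c;\vec G).\tag{1}
$$

The constant function $\bot$ is thin at every flat type, by induction. Every element of order at most 2 is thin, since the tuples $\vec b^{\,j,\vec z}$ are then empty and (1) is monotonicity.

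**Lemma 5.** *If $E$ is thin, then every callback in $\mathrm{tr}(E^\flat)$ denotes a thin element, under every assignment to its free variables.*

*Proof.* We use induction on the size of the callback. Let $y_1,\dots,y_q$ be its function parameters and $a$ its denotation. Fix arguments $\vec c,\vec G$. Follow the path of the body selected by these arguments until reaching a leaf or a call whose outcome is not a number.

By (T2), each heavy $y_j$ is called at most once along the way. If it is called with numerical arguments $\vec c\,'$, let $\vec b^{\,j,\vec c\,'}$ be the denotations of the callbacks passed in that call. These are thin by induction. Let all the remaining tuples consist of constant $\bot$ functions.

Suppose $\vec G'$ satisfies the premise of (1). We may assume $a(\vec c;\vec G)\ne\bot$, so every call made has a maximal outcome. For light $y_j$, the premise says $G'_j\sqsupseteq G_j$. We show, successively along the path, that each call has the same outcome under $\vec G'$.

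The numerical arguments of the next call are unchanged, because all earlier outcomes are. By (T1), the function called is a free light variable, a light parameter or a heavy parameter. In the first two cases the outcome can only increase.

In the third case, (T1) shows that the callbacks passed depend only on numerical and light variables. Their new denotations therefore lie above $\vec b^{\,j,\vec c\,'}$. The new outcome is at least $G'_j(\vec c\,';\vec b^{\,j,\vec c\,'})$, which is at least the old outcome.

In every case maximality gives equality. Hence $a(\vec c;\vec G')=a(\vec c;\vec G)$. ∎

### B.2 Patterns

Fix $k\ge1$. A *function vector* is a $k$-tuple of thin elements of one flat type. A *vector environment* $\rho$ assigns a function vector to each variable of $\Gamma$, and has components $\rho_1,\dots,\rho_k$. A plan $P$ *meets* $u\in O^k$ in $\rho$ if $[\![P]\!]\rho_i\sqsupseteq u_i$ for every $i$.

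Permutations of $D$ act on $O^k$ componentwise, fixing $\bot$ and $\mathsf{err}$. The *pattern* $[u]$ is the orbit of $u$. It is determined by the positions of $\bot$ and $\mathsf{err}$ and by the equalities among the other entries. There are therefore at most $\Pi=(k+2)^k$ patterns.

Suppose $P$ meets $u$ and $\theta$ is a permutation. Apply $\theta$ to the constant leaves of $P$ that are not inside a function argument. The resulting plan has the same depth and meets $\theta u$ in the same environment. So the existence of a plan of depth at most $d$ that meets $u$ in $\rho$ depends only on $[u]$. When there is one, we say that $\rho$ *achieves $[u]$ within depth $d$*.

**Lemma 6 (Depth).** *There is a number $B(\Gamma,k)$, computable from $k$ and the types in $\Gamma$, with the following property. If some plan meets $u$ in a vector environment $\rho$ for $\Gamma$, then some plan of depth at most $B(\Gamma,k)$ does. If the types in $\Gamma$ have order at most 2, one can take $B(\Gamma,k)=\Pi$.*

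*Proof.* We assign a finite summary to each function vector, show that the summaries determine the achievable patterns, and then bound the depth.

*Step 1: profiles.* The *inner types* of $\tau=(\mathsf{nat}^p;\sigma_1,\dots,\sigma_q)\to\mathsf{nat}$ are the types of the function arguments of the $\sigma_j$. Define the following by induction on $\tau$.

- A *premise* for $\tau$ is a pair $(Y,\pi)$, where $Y$ is a set of profiles of inner types of $\tau$ and $\pi$ is a pattern.
- A *rule* for $\tau$ is a pair $(R,\pi)$, where $R$ is a set of premises and $\pi$ is a pattern.
- A *profile* of type $\tau$ is a set of rules for $\tau$, tagged with $\tau$.

If the inner types have at most $M$ profiles altogether, then $\tau$ has at most $\Pi\,2^{\Pi2^M}$ rules. The number of profiles of each type is thus finite, with a computable bound that does not depend on $D$.

A *scheme* for a function vector $a$ of type $\tau$ consists of:

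- numerical arguments $\vec c$;
- for each $j$ and $\vec z$, a tuple $\vec b^{\,j,\vec z}$ of function vectors for the function arguments of $\sigma_j$, and a vector $u^{j,\vec z}\in O^k$;
- a vector $w^r\in O^k$ for each $r\in D$;
- a target $u\in O^k$.

We require that for all $i\le k$, all $\vec G$ and all $K:D\to O$,

$$
\Big(\forall j,\vec z.\ G_j(\vec z;\vec b_i^{\,j,\vec z})\sqsupseteq u_i^{j,\vec z}\Big)\wedge\Big(\forall r.\ K(r)\sqsupseteq w_i^r\Big)\ \Longrightarrow\ a_i(\vec c;\vec G)\triangleright K\sqsupseteq u_i.\tag{2}
$$

The rule of this scheme is $(R,[u])$, where

$$R=\big\{(\mathrm{prof}(\vec b^{\,j,\vec z}),[u^{j,\vec z}]) : j,\vec z\big\}\ \cup\ \big\{(\emptyset,[w^r]) : r\in D\big\}.$$

The profile $\mathrm{prof}(a)$ is the set of rules of all schemes for $a$. For a tuple or an environment, $\mathrm{prof}$ gives the set of profiles of its members. The definition is well founded because inner types are smaller than $\tau$.

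*Step 2: profiles determine what is achievable.* For a set $X$ of profiles, let $A_0(X)$ be the set of patterns of vectors lying below some $(c,\dots,c)$ with $c\in D$. Let $A_{d+1}(X)$ consist of $A_0(X)$ and all $\pi$ for which some profile in $X$ contains a rule $(R,\pi)$ with

$$\pi'\in A_d(X\cup Y)\quad\text{for every }(Y,\pi')\in R.$$

We claim that every vector environment $\rho$, over any list of variables, achieves $\pi$ within depth $d$ exactly when $\pi\in A_d(\mathrm{prof}(\rho))$. The proof is by induction on $d$. Constant plans correspond exactly to $A_0$, so it remains to match calls with rules.

Suppose first that $\pi\in A_{d+1}(\mathrm{prof}(\rho))$ by a rule in $\mathrm{prof}(\rho(x))$. Choose a scheme for $\rho(x)$ with that rule. For each $j$ and $\vec z$, the induction hypothesis gives a plan $P^j_{\vec z}$ of depth at most $d$ that meets $u^{j,\vec z}$ in $(\rho,\vec b^{\,j,\vec z})$. For each $r$, it gives a plan $P_r$ of depth at most $d$ that meets $w^r$ in $\rho$. Assemble these into a call to $x$ with numerical arguments $\vec c$. By (2), this plan meets the target of the scheme, whose pattern is $\pi$.

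Conversely, suppose a plan of depth at most $d+1$ meets $u$ in $\rho$. Let it begin with a call to $x$, with arguments $\vec c$ and subplans $P^j_{\vec z}$ and $P_r$. Put $a=\rho(x)$, and let $\vec G^i$ be the denotations of the function arguments in $\rho_i$. For each $i$, thinness of $a_i$ at $(\vec c,\vec G^i)$ supplies tuples $\vec b_i^{\,j,\vec z}$. Collect them over $i$ into function vectors, and set

$$u_i^{j,\vec z}=[\![P^j_{\vec z}]\!](\rho_i,\vec b_i^{\,j,\vec z}),\qquad w_i^r=[\![P_r]\!]\rho_i.$$

If $\vec G$ and $K$ satisfy the premise of (2), then (1) gives $a_i(\vec c;\vec G)\sqsupseteq a_i(\vec c;\vec G^i)$. Since $\triangleright$ is monotone, the conclusion of (2) follows. These data therefore form a scheme for $a$ with target $u$.

The subplans meet the vectors $u^{j,\vec z}$ and $w^r$ by construction. By the induction hypothesis, every premise of the scheme's rule holds at level $d$. Hence $[u]\in A_{d+1}(\mathrm{prof}(\rho))$, and the claim is proved.

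*Step 3: stabilization.* Let $X_0=\mathrm{prof}(\rho)$. Let $\mathcal P$ be the set of all profiles of the types reached from those in $\Gamma$ by taking inner types one or more times. The recursion defining $A_d(X_0)$ involves only sets $X$ with $X_0\subseteq X\subseteq X_0\cup\mathcal P$. By induction on $d$, we have $A_d(X)\subseteq A_{d+1}(X)$.

We show by induction on $m=|\mathcal P\setminus X|$ that $A_d(X)$ is constant for $d\ge(m+1)\Pi$. For every strictly larger set $X'$ in this range, $A_d(X')$ is constant for $d\ge m\Pi$ by the induction hypothesis. From that point on, $A_{d+1}(X)$ is a fixed function of $A_d(X)$. The sequence therefore becomes constant as soon as two consecutive terms agree, and it can increase strictly at most $\Pi$ times.

Thus any number at least $(|\mathcal P|+1)\Pi$ serves as $B(\Gamma,k)$, and Step 1 lets us compute one. Types of order at most 2 have no inner types, so in that case $\mathcal P$ is empty. ∎

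### B.3 Proof of Theorem 3

Let $B$ be the maximum of $\Pi$ and the numbers $B(\Gamma,k)$, where $\Gamma$ ranges over the lists of function parameters of the heavy unknowns of $E^\flat$. If all unknowns have order at most 3, this gives $B=\Pi$. If $\varphi_B$ is satisfiable, Theorem 1 gives a counterexample.

Conversely, suppose $E$ has a counterexample. Unfolding does not change $E^\flat$. By Lemmas 4 and 2, $\mathrm{tr}(E^\flat)$ denotes $\mathsf{err}$ under some plan instantiation. Follow the path it selects, up to the leaf $\mathsf{err}^L$ or the call with outcome $\mathsf{err}$. No call made along the way has outcome $\bot$.

Consider a heavy unknown instantiated by $\lambda(\vec z;\vec y).P_{\vec z}$. It is called at most $k$ times on this path. By Lemma 5, the denotations of the callbacks in these calls form a vector environment $\rho$, after padding with constant $\bot$ functions. For each $\vec z$, Lemma 6 gives a plan $P'_{\vec z}$ of depth at most $B$ such that

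$$[\![P'_{\vec z}]\!]\rho_i\sqsupseteq[\![P_{\vec z}]\!]\rho_i\qquad(1\le i\le k).$$

Make this replacement for all heavy unknowns at once. Leave the numerical and light unknowns unchanged. Plans for light unknowns have no variables to call, so they already have depth 0.

By (T1), the callbacks on the path do not depend on the heavy unknowns. By induction along the path, each call therefore has the same arguments as before and an outcome at least as large. The old outcome was maximal, so the two are equal. The program still denotes $\mathsf{err}$, and $\varphi_B$ is satisfiable by Lemma 3.

Finally, $k$ can be read from the finite tree $\mathrm{tr}(E^\flat)$, so $\varphi_B$ is computable from $E$. ∎

## Appendix C. Proofs of the extensions

**Proof of Theorem 4.** Every $[\![T]\!]$ is a finite, computable poset. Choose $k\ge1$ that bounds, for each function unknown of $E^\flat$, the number of its tuples of function arguments in the model. Choose $d\ge(k+2)^k$ that also bounds the size of $[\![T]\!]$ for every type $T$ at which $\mathsf{fix}$ is used. Each fixed-point iteration stabilizes within $d$ steps in every environment, so $[\![(E^\flat)^{[d]}]\!]=[\![E^\flat]\!]$.

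Suppose $E$ has a counterexample. By Lemma 4, $E^\flat$ denotes $\mathsf{err}$ under a plan instantiation. For each function unknown, let $\rho$ list all its tuples of function arguments, with repetitions if necessary. These arguments have order at most 2, so they are thin.

Lemma 6 replaces each plan by one of depth at most $d$ whose denotation is at least as large everywhere. The program still denotes $\mathsf{err}$, so $\varphi_d$ is satisfiable by Lemma 3. The converse is Theorem 1. Satisfiability over a finite $D$ is decidable by enumeration. ∎

**Proof of Corollary 1.** A counterexample for $E$ is one for some unfolding $E^{[n]}$. Theorems 3 and 1 give a counterexample of the stated form for $E^{[n]}$. By monotonicity and adequacy, it is also one for $E$. ∎

**Proof of Proposition 1.** If $\vec w$ is a counterexample for $f_j(\vec Y)$, take $X=\lambda\vec y.\,y_j(\vec w)$.

Conversely, $\eta$-expand each $f_j$, mark its outer abstraction, and run a counterexample for $X(\vec f)$. Initially every occurrence of $\mathsf{err}^L$ lies inside a marked abstraction. The occurrence finally raised therefore descends from the body of one particular copy of some $f_j$, which was applied to closed values $\vec w$.

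That application has type $\mathsf{nat}$. Had it returned, only a numeral would remain of it. So the error is raised during the evaluation of $f_j(\vec w)$, by an occurrence that comes from $f_j$ and not from $\vec w$. Rename $L$ to another label throughout $\vec w$. The evaluation takes the same steps and raises the same occurrence, so the renamed values are a counterexample for $f_j(\vec Y)$. ∎

## Appendix D. Proof of Theorem 5

**Part 1.** It is undecidable whether a finite set of Wang tiles can tile some finite torus [5]. We show that the program of §5 has a counterexample exactly when it can. The test `ok` needs only numerals, equality and conditionals.

Given a tiled torus, number its cells $0,\dots,n-1$, and let `right`, `up` and `tile` be the corresponding finite tables. Let `F f` evaluate `f` at $0,\dots,n-1$, returning 0 if all results are 0, and 1 otherwise. Then `mark y` succeeds for every $y<n$. Hence `check x` returns 0 for every $x<n$, and the program reaches `error`.

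Conversely, fix a counterexample. The label $L$ occurs neither in `check` nor in the instantiation, so `check` denotes a function with outcomes in $\{0,\bot\}$. For a set $Z$, let $0_Z$ be the function that is 0 on $Z$ and $\bot$ elsewhere. Since $F(\mathit{check})=0$, continuity gives a finite set $Z$ on which `check` returns 0 and for which $F(0_Z)=0$.

If $y\notin Z$, then $0_Z\sqsubseteq[\![\lambda x.\,x=y]\!]$. So $F$ returns 0 on that function, and `mark y` fails. Thus every $y$ for which `mark y` succeeds lies in $Z$. It follows that $0\in Z$, and that `right` and `up` restrict to maps $h,v:Z\to Z$. These maps commute, and the matching conditions hold at every point of $Z$.

As $Z$ is finite, there are $a,b\ge0$ and $p,q\ge1$ with $h^{a+p}=h^a$ and $v^{b+q}=v^b$. The assignment

$$(i,j)\mapsto\mathit{tile}\big(h^{a+i}v^{b+j}(0)\big)$$

is then a tiling of the $p\times q$ torus.

**Part 2.** Abstract the four unknowns of that program to obtain a closed value $f$ of a flat type of order 3. In the program $X(f)$, the unknown $X$ has order 4 and occurs in no callback. By Proposition 1, this program has a counterexample exactly when the original one does.

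**Part 3.** Finitary PCF is the call-by-name calculus with booleans, conditionals and $\Omega$, without recursion. Loader's proof [9] shows that the following problem is undecidable. The input is a type $A=A_1\to\dots\to A_n\to\mathsf{bool}$ of order at most 3, where $\mathsf{bool}$ has order 0, and finitely many equations

$$X\,a_{i1}\cdots a_{in}=b_i$$

with closed terms $a_{ij}$ and truth values $b_i$. The question is whether some closed term $X$ of type $A$ satisfies them all.

Put $A^*=(A_1^*,\dots,A_n^*)\to\mathsf{nat}$, so that $\mathsf{bool}^*=()\to\mathsf{nat}$. Then $\mathrm{ord}\,A^*=\mathrm{ord}\,A+1$. Terms in which $L$ does not occur can be interpreted in our model with $\mathsf{err}$ omitted. In that model, $[\![A^*]\!]$ is the uncurried form of the usual call-by-name domain for $A$.

Every finitary term has an equivalent normal form $\lambda\vec x.N$, where

$$N::=0\mid1\mid\Omega\mid\mathsf{if}\ (x\,t_1\cdots t_m)\ N\ N$$

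and the $t_j$ are again normal forms. Read each $\lambda\vec x$ as one abstraction of our language, even when $\vec x$ is empty, and each $x\,t_1\cdots t_m$ as one call. This turns a normal form $t$ of type $A$ into a value $t^*$ of type $A^*$ with the same denotation.

Conversely, a plan at type $A^*$ has no numerical parameters and is a finite tree. Writing each $\mathsf{let}\ r=x(\vec\Lambda)\ \mathsf{in}\ P_r$ as $\mathsf{if}\ x(\vec\Lambda)\ P_1\ P_0$ exhibits it as some $t^*$.

Now form the program that assumes each equation $X(a_{i1}^*,\dots,a_{in}^*)=b_i$ and then raises $\mathsf{err}^L$. A solution $t$ gives the counterexample $t^*$. A counterexample gives a plan by Lemma 4, and hence a solution. The unknown has order at most 4, and an unused argument of order 3, always given the everywhere-divergent function, makes it exactly 4 without affecting solvability. ∎
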